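# Approximate solvability of monotone variational inequalities on bounded sets in arbitrary Banach spaces: the exact condition on the moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on bounded convex subsets of arbitrary real Banach spaces, for operators that satisfy
$$\langle x-y,Ax-Ay\rangle\ge\Phi(\|x-y\|,\|Ax-Ay\|),\qquad \|Ax-Ay\|\le L\rho(\|x-y\|).$$
Here $\Phi\ge0$ is continuous and nondecreasing in each variable, and $\rho$ is a concave modulus of continuity. We determine exactly the pairs $(\Phi,\rho)$ for which approximate solutions always exist. For these pairs, a cutting-plane algorithm finds one after a number of operator evaluations that depends only on the moduli, the accuracy and bounds on the data. This bound comes from Ramsey's theorem and is not a practical one. For all other pairs, a single quadratic operator, suitably scaled and normed, is a counterexample. For $\Phi(s,t)=\alpha s^at^b$ and uniformly continuous operators, the condition is $2a+b<6$ and $a+2b<6$. In particular, the exponent $2$ in the definition of inverse strong monotonicity can be raised to any $p<3$, but not to $3$. We give applications to multiple-set split variational inequalities and to inclusions involving the subdifferential of a convex function that is bounded on its domain.

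**Mathematics Subject Classification:** 47H05; 47J20; 49J40; 46B10

**Keywords:** Variational inequality; Inverse strongly monotone operator; Multiple-set split problem; Nonreflexive Banach space

## 1 Introduction

Let $C$ be a nonempty convex subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone. The variational inequality problem asks for a point $x\in C$ with
$$\langle y-x,Ax\rangle\ge0\quad\text{for all } y\in C .$$
Its solution set is denoted by $VI(C,A)$. This is the inclusion $0\in Ax+Bx$ in which $B$ is the normal cone of $C$. The operator $A$ is called inverse strongly monotone if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$.

Outside Hilbert spaces, iterative methods for such operators were developed by Iiduka and Takahashi [1] and by Kimura and Nakajo [2]. Shehu [3] treated Lipschitz monotone operators. Eslamian [4] combined several inclusions with split fixed-point constraints. A special case of his result reads as follows.

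**Theorem 1.1** ([4, Theorem 4.1]). *Suppose that $E$ is 2-uniformly convex and uniformly smooth. For $i=1,\dots,m$, let $C_i\subset E$ be closed and convex and let $A_i:E\to E^*$ be inverse strongly monotone. If $\bigcap_iVI(C_i,A_i)\neq\emptyset$, then an inertial Halpern-type iteration with suitable parameters converges in norm to a point of this set.*

The works [1–4] all assume 2-uniform convexity. In the conclusions of [4], Eslamian asks for more general spaces and for more general operators. Known results in these directions keep some hypothesis on the geometry. Bregman forward–backward splitting [5] works in reflexive spaces. The bounds for the mirror-prox method [6] need a strongly convex function on $C$. The convergence theorem for the Frank–Wolfe method in [7] concerns compact sets. Even the existence theorems of Browder [8] and of Hartman and Stampacchia [9] rest on weak compactness.

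We ask which hypotheses on the *operator* make every hypothesis on the *space* unnecessary. Exact solutions cannot be expected, since a linear functional need not attain its infimum on a closed bounded convex set. We therefore put
$$\operatorname{Gap}_{C,A}(x)=\sup_{y\in C}\langle x-y,Ax\rangle$$
and call the problem *approximately solvable* if $\inf_{x\in C}\operatorname{Gap}_{C,A}(x)=0$. Monotonicity and Lipschitz continuity do not suffice. Indeed, Gossez's skew operator [10], $(Ax)_j=\sum_{i>j}x_i-\sum_{i<j}x_i$, has gap at least $1$ at every probability vector in $\ell_1$. The following definition covers the usual ways of strengthening monotonicity.

**Definition 1.2.** A *modulus of monotonicity* is a continuous function $\Phi:[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable, with $\Phi(0,0)=0$. The operator $A$ is *$\Phi$-monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\Phi(\|x-y\|,\|Ax-Ay\|)\qquad(x,y\in C).$$
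A *modulus of continuity* is a continuous, concave, nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The operator $A$ is *$\rho$-continuous* if $\|Ax-Ay\|\le L\rho(\|x-y\|)$ on $C$ for some constant $L$.

The answer to our question is a condition on scalar functions. For $\delta,\delta'>0$ write
$$\Gamma(\delta,\delta')=\min\{\delta,\delta'\}^{1/3}\max\{\delta,\delta'\}^{1/6}.$$

**Definition 1.3.** A pair of functions $f,g:(0,1]\to(0,1]$ is an *obstruction* for $(\Phi,\rho)$ if there is $c\in(0,1]$ such that, for all $\delta,\delta'\in(0,1]$:

- (O1) $\Phi(f(\delta),g(\delta))\le\delta$;
- (O2) $f(\delta)g(\delta')\ge c\,\Gamma(\delta,\delta')$;
- (O3) $c\,g(\delta)\le\rho(f(\delta))$, and the function $\delta^{-1/3}f(\delta)$ is nonincreasing.

Our main result is Theorem 3.6. It states that all $\Phi$-monotone, $\rho$-continuous problems on closed bounded convex sets, in all Banach spaces, are approximately solvable if and only if $(\Phi,\rho)$ has no obstruction. When this holds, one algorithm works for all of them. Its number of steps is bounded in terms of the moduli, the accuracy and bounds on $C$ and $A$.

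For $\Phi(s,t)=\alpha s^at^b$ the criterion takes the following form (Theorem 4.2).

| Class of operators | Always approximately solvable if and only if |
|---|---|
| uniformly continuous | $a+2b<6$ and $2a+b<6$ |
| $\nu$-Hölder, $\frac12\le\nu\le1$ | $a+2b<6$ and $a+\nu b<2+2\nu$ |
| Lipschitz | $a+2b<6$ and $a+b<4$ |

Inverse strong monotonicity is the case $(a,b)=(0,2)$. We know of no published criterion of this kind.

Several ideas in the proofs are classical. The ladders of Section 2 are modelled on James's triangular sequences [11]. We make them homogeneous with Ramsey's theorem, as Brunel and Sucheston [12] do for spreading models. The counterexample is a quadratic variant of Gossez's operator, and its monotonicity form is a distance of Cramér–von Mises type. Lemma 3.3 is in the spirit of Young's inequality for Stieltjes integrals [13], and the resulting norms resemble those of Pisier and Xu [14]. The algorithm combines cutting planes [15] with accuracy certificates [16].

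## 2 Preliminaries

We write $\langle x,x^*\rangle$ for the value of $x^*\in E^*$ at $x\in E$. If $\rho$ is a modulus of continuity, then $\rho(s)/s$ is nonincreasing. A bounded nonnegative function on $[0,\infty)$ that vanishes at $0$ and is continuous there is dominated by a modulus of continuity. A uniformly continuous operator on a bounded convex set is bounded, and so it is $\rho$-continuous for some $\rho$.

For $R\ge1$, let $\mathcal K(\Phi,\rho,R)$ be the class of triples $(E,C,A)$ such that $E$ is a real Banach space, $C\subset E$ is nonempty and convex, $A:C\to E^*$ is $\Phi$-monotone, and
$$\|x-y\|\le R,\qquad\|Ax\|\le R,\qquad\|Ax-Ay\|\le R\rho(\|x-y\|)\qquad(x,y\in C).$$
Given $s_1,\dots,s_K\in C$ and a nonempty set $I\subset\{1,\dots,K\}$, put
$$x_I=\frac1{|I|}\sum_{i\in I}s_i .$$
For sets of indices, $P<Q$ means that every element of $P$ is smaller than every element of $Q$.

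**Definition 2.1.** The sequence $s_1,\dots,s_K$ is an *$(n,\varepsilon)$-ladder* of length $K$ if $\langle x_I-s_t,Ax_I\rangle\ge\varepsilon$ whenever $|I|=n$ and $t>\max I$.

A subsequence of an $(n,\varepsilon)$-ladder is again an $(n,\varepsilon)$-ladder.

**Lemma 2.2** (Ramsey [17]). *For all positive integers $n,m,K$ there is $K'$ with the following property. If the $n$-element subsets of a $K'$-element set are coloured with $m$ colours, then some $K$-element subset has all its $n$-element subsets of one colour.*

**Lemma 2.3.** *Let $\mu:[0,1]\to\mathbb R$ be continuous and nonconstant. Suppose that*
$$\tau(a,b):=2\int_a^b\mu-(b-a)\big(\mu(a)+\mu(b)\big)\ge0\qquad(0\le a<b\le1).$$
*Then there are $\kappa\ge1$, $d>0$ and points $0<\xi_1<\xi_1+d\le\xi_2<\xi_2+d<1$ such that, for $\xi\in\{\xi_1,\xi_2\}$, $N\in\mathbb N$ and $0<h\le d/N$,*
$$\sum_{i=1}^N\tau\big(\xi+(i-1)h,\ \xi+ih\big)\le\kappa Nh^3,\qquad|\mu(\xi+Nh)-\mu(\xi)|\ge\frac{Nh}{\kappa}.$$

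*Proof.* If $\mu$ were not concave, it would lie strictly below its chord on the interior of some interval $[a,b]$, and then $\tau(a,b)<0$. So $\mu$ is concave.

Its right derivative $\mu'$ is nonincreasing on $(0,1)$ and is nonzero on some open interval. Monotone functions are differentiable almost everywhere, so this interval contains points $\xi_1<\xi_2$ at which $\mu'$ is differentiable. For small $d$ and large $\kappa$, both points satisfy
$$\mu'(\xi)-\mu'(\xi+r)\le\kappa r,\qquad|\mu(\xi+r)-\mu(\xi)|\ge r/\kappa\qquad(0\le r\le d).$$
Bounding $\mu$ by its supporting lines at $a$ and $a+h$ gives $\tau(a,a+h)\le\frac{h^2}2\big(\mu'(a)-\mu'(a+h)\big)$. These bounds telescope when they are summed over consecutive intervals. □

## 3 Main results

We begin by showing that long ladders produce an obstruction.

**Lemma 3.1.** *Let $R\ge1$ and $\varepsilon>0$. Suppose that, for infinitely many $n$, members of $\mathcal K(\Phi,\rho,R)$ contain $(n,\varepsilon)$-ladders of arbitrarily large length. Then $(\Phi,\rho)$ has an obstruction.*

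*Proof.* **Step 1: homogeneous ladders.** For a ladder and an $n$-element set $I$ of indices, put
$$M_I(t)=\langle s_t-x_I,Ax_I\rangle,\qquad F_I(t)=\tfrac1n\,|\{i\in I:i<t\}|.$$
Then $|M_I(t)|\le R^2$. If $|I'|=n$ and $|I\setminus I'|\le rn$, then $\|x_I-x_{I'}\|\le rR$, and hence
$$|M_I(t)-M_{I'}(t)|\le\sigma(r):=R^2\big(r+\rho(rR)\big).\tag{1}$$

Fix one of the given values of $n$. We claim that some member of the class has an $(n,\varepsilon)$-ladder of length $4n^2$ with the following two properties, for suitable numbers $\mu_n(j)$ and $\varphi_n(N,\ell)$.

(a) If $|I|=n$, $t\notin I$ and $F_I(t)=j/n$, then $|M_I(t)-\mu_n(j)|\le1/n$.

(b) If $1\le N,\ell\le n$, and the sets $P_1<Q_1<\dots<P_N<Q_N$ have $\ell$ elements each, then
$$\Big|\ \Big\|\sum_{i=1}^N(x_{P_i}-x_{Q_i})\Big\|-\varphi_n(N,\ell)\Big|\le\frac1n .$$

Indeed, for fixed $j$ the number $M_I(t)$ in (a) is determined by the set $I\cup\{t\}$. For fixed $N$ and $\ell$, the norm in (b) lies in $[0,NR]$ and is determined by the union of the $2N$ sets. Divide the ranges into intervals of length $1/n$, start from a sufficiently long ladder, and apply Lemma 2.2 finitely many times. This proves the claim.

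The triple $(E,C,A)$ and the ladder depend on $n$, but we suppress this in the notation. For $\ell\le|P|$, the vector $x_P$ is the average of the vectors $x_{P'}$ over the $\ell$-element subsets $P'\subset P$. Hence (b) and the convexity of the norm give
$$\varphi_n(N,\ell')\le\varphi_n(N,\ell)+2/n\qquad(\ell\le\ell').\tag{2}$$

Apply (1) with $t=n+1$ to the sets $\{t-j,\dots,t-1\}\cup\{t+1,\dots,t+n-j\}$, where $0\le j\le n$. This yields
$$|\mu_n(j)-\mu_n(j')|\le\sigma(|j-j'|/n)+2/n .$$
By the Arzelà–Ascoli argument, there is a continuous $\mu:[0,1]\to\mathbb R$ such that $\max_j|\mu_n(j)-\mu(j/n)|\to0$ along a subsequence. From now on, $o(1)$ refers to $n\to\infty$ along this subsequence. Uniformly in $I$ and $t$,
$$M_I(t)=\mu(F_I(t))+o(1).\tag{3}$$
For $t\notin I$ this follows from (a). For $t\in I$, replace the element $t$ of $I$ by an index outside $I$ and use (1).

Since $\sum_{t\in I}M_I(t)=0$, formula (3) gives $\int_0^1\mu=0$. The ladder property gives $\mu(1)\le-\varepsilon$. Thus $\mu$ is not constant.

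**Step 2: pairs of averages.** Fix intervals $[a_i,b_i]\subset[0,1]$, $i=1,\dots,p$, listed from left to right, with disjoint interiors and lengths $h_i>0$. Fix signs $\epsilon_i\in\{+1,-1\}$. Put $\ell_i=\lfloor nh_i\rfloor$ and $r_i=\lfloor na_i\rfloor$, and set $r_0=\ell_0=0$ and $r_{p+1}=n$. For large $n$ we can choose sets of indices
$$Z_1<P_1<P_1'<Q_1<Q_1'<Z_2<\dots<Z_p<P_p<P_p'<Q_p<Q_p'<Z_{p+1},$$
arranged in this order, with
$$|P_i|=|Q_i|=\ell_i,\qquad|P_i'|=|Q_i'|=n,\qquad|Z_i|=r_i-r_{i-1}-\ell_{i-1}\ge0 .$$
Let $I$ and $J$ both contain all the sets $Z_i$. If $\epsilon_i=+1$, add $P_i$ to $I$ and $Q_i$ to $J$. If $\epsilon_i=-1$, add $Q_i$ to $I$ and $P_i$ to $J$. Then $|I|=|J|=n$ and
$$x_I-x_J=\sum_{i=1}^p\epsilon_i\frac{\ell_i}n(x_{P_i}-x_{Q_i}).\tag{4}$$

Put $D(t)=\mu(F_I(t))-\mu(F_J(t))$. By (3),
$$\langle s_t-s_{t'},Ax_I-Ax_J\rangle=D(t)-D(t')+o(1).$$
Let $\bar\mu_i$ be the mean of $\mu$ on $[a_i,b_i]$. Up to $o(1)$, the function $\epsilon_iD$ has the following values:

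- its mean on $P_i$ is $\bar\mu_i-\mu(a_i)$;
- its mean on $Q_i$ is $\mu(b_i)-\bar\mu_i$;
- it equals $\mu(b_i)-\mu(a_i)$ on $P_i'$, and it equals $0$ on $Q_i'$.

Together with (4), this gives, for every choice of signs,
$$\langle x_I-x_J,Ax_I-Ax_J\rangle=\sum_{i=1}^p\tau(a_i,b_i)+o(1).\tag{5}$$
Taking $p=1$ and using the monotonicity of $A$, we obtain $\tau\ge0$. Let $\kappa,d,\xi_1,\xi_2$ be given by Lemma 2.3.

**Step 3: norm estimates.** Put $\ell_N^*=\lfloor nd/N\rfloor$. Passing to a further subsequence, we may assume that $\varphi_n(N,\ell_N^*)$ converges to a limit $\varphi(N)$ for every $N$. For $0<h\le d/N$, let $\mathcal J(\xi,N,h)$ be the family of $N$ consecutive intervals of length $h$ that starts at $\xi$.

Suppose that $\mathcal J(\xi_2,N,h)$ occurs among the intervals of Step 2, with signs $+1$. For each interval of this family, choose $\ell_N^*$-element subsets $P_i''\subset P_i'$ and $Q_i''\subset Q_i'$. Put $v=\sum_i(x_{P_i''}-x_{Q_i''})$. By (b), $\|v\|=\varphi(N)+o(1)$. By Step 2,
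$$\langle v,Ax_I-Ax_J\rangle=\mu(\xi_2+Nh)-\mu(\xi_2)+o(1).$$
Lemma 2.3 therefore gives
$$\big(\varphi(N)+o(1)\big)\,\|Ax_I-Ax_J\|\ge Nh/\kappa-o(1).\tag{6}$$

Use first the family $\mathcal J(\xi_2,N,d/N)$ alone. Then $\|x_I-x_J\|=d\varphi(N)/N+o(1)$ by (4) and (b). So (6) implies
$$d/\kappa\le R\,\varphi(N)\,\rho\big(d\varphi(N)/N\big).$$
In particular, $\varphi(N)>0$. Since $\rho(s)/s$ is nonincreasing, we also obtain
$$\frac{Nh}{\kappa\varphi(N)}\le R\rho\big(h\varphi(N)\big)\qquad(0<h\le d/N).\tag{7}$$

Next use $\mathcal J(\xi_1,N_1,h_1)$, with a common sign $\pm1$, together with $\mathcal J(\xi_2,N_2,h_2)$, with signs $+1$. Then (4) reads $x_I-x_J=\pm v_1+v_2$, where $v_1$ and $v_2$ do not depend on the sign. By (b) and (2), $\|v_1\|\ge h_1\varphi(N_1)-o(1)$. For at least one of the two signs, $\|\pm v_1+v_2\|\ge\|v_1\|$. Choose such a sign for each $n$. By (5), (6) and Lemma 2.3,
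$$\begin{gathered}\langle x_I-x_J,Ax_I-Ax_J\rangle\le\kappa(N_1h_1^3+N_2h_2^3)+o(1),\\ \|x_I-x_J\|\ge h_1\varphi(N_1)-o(1),\qquad\|Ax_I-Ax_J\|\ge\frac{N_2h_2}{\kappa\varphi(N_2)}-o(1).\end{gathered}\tag{8}$$

**Step 4: the obstruction.** Choose $\gamma\in(0,d]$ with $4\kappa\gamma^3\le1$. For $\delta\in(0,1]$ and integers $1\le N\le\delta^{-1/2}$, put $h(\delta,N)=\gamma(\delta/N)^{1/3}$. Then $Nh(\delta,N)\le d$. Define
$$f(\delta)=\frac1{2R}\max_{N\le\delta^{-1/2}}h(\delta,N)\varphi(N),\qquad g(\delta)=\frac1{4R}\max_{N\le\delta^{-1/2}}\frac{Nh(\delta,N)}{\kappa\varphi(N)} .$$
Fix $\delta$. Let $N_1$ and $N_2$ attain the two maxima, and apply (8) with $h_k=h(\delta,N_k)$. For large $n$ we get
$$\langle x_I-x_J,Ax_I-Ax_J\rangle\le\delta,\qquad\|x_I-x_J\|\ge Rf(\delta),\qquad\|Ax_I-Ax_J\|\ge2Rg(\delta).$$
The two norms are at most $R$ and $2R$ respectively, so $f$ and $g$ take values in $(0,1]$. Since $R\ge1$, $\Phi$-monotonicity gives (O1).

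Given $\delta$ and $\delta'$, use $N=\lfloor\max\{\delta,\delta'\}^{-1/2}\rfloor$ in both maxima. The factor $\varphi(N)$ cancels, and
$$f(\delta)g(\delta')\ge\frac{\gamma^2}{8\kappa R^2}(\delta\delta'N)^{1/3}\ge\frac{\gamma^2}{16\kappa R^2}\,\Gamma(\delta,\delta').$$
This is (O2).

By (7), $4Rg(\delta)\le R\rho(2Rf(\delta))\le2R^2\rho(f(\delta))$. Finally, $\delta^{-1/3}f(\delta)$ is a constant multiple of $\max_{N\le\delta^{-1/2}}N^{-1/3}\varphi(N)$, which is nonincreasing in $\delta$. Thus (O3) holds. □

We turn to the converse. Let $\mathcal W$ be the space of finitely supported real sequences $W=(W_j)_{j\ge1}$ with $W_1=0$. Put
$$V(W)=\sum_j|W_{j+1}-W_j|,\qquad e(W)=\frac13\sum_j|W_{j+1}^3-W_j^3|.$$
Let $\mathcal F$ be the convex set of nondecreasing sequences $F$ with $F_1=0$ and $F_j=1$ for all large $j$. For $F,H\in\mathcal F$ and $W=F-H$, put
$$q(F,H)=-\sum_j(F_j^2-H_j^2)(W_{j+1}-W_j).$$

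**Lemma 3.2.** *For $F,H\in\mathcal F$ and $W=F-H$,*
$$V(W)\le2,\qquad q(F,H)\le2,\qquad e(W)\le4q(F,H),\qquad\|W\|_\infty^3\le6q(F,H).$$

*Proof.* The first two bounds are immediate. Put $G=F+H$ and $v_j=W_{j+1}-W_j$, so that $|v_j|\le G_{j+1}-G_j$. We have $-2W_jv_j=W_j^2-W_{j+1}^2+v_j^2$. Summation by parts gives
$$2q(F,H)=\sum_jG_jv_j^2+\sum_j(G_{j+1}-G_j)W_{j+1}^2\ge\sum_j|v_j|W_{j+1}^2 .$$
For real $a$ and $b$,
$$|b^3-a^3|+|b|^3-|a|^3\le6b^2|b-a| .$$
Indeed, the left side equals $2(|b|^3-|a|^3)_+$ if $ab\ge0$, and it equals $2|b|^3$ otherwise. Take $a=W_j$ and $b=W_{j+1}$, and sum over $j$. This gives $3e(W)\le12q(F,H)$. Finally, $2\|W\|_\infty^3\le3e(W)$, because $W$ begins and ends at $0$. □

For a nondecreasing sequence $G$ with values in $[0,2]$, define the bilinear form
$$\Lambda_G(W,W')=\sum_jG_jW_j(W'_{j+1}-W'_j)\qquad(W,W'\in\mathcal W).$$
A direct estimate gives $|\Lambda_G(W,W')|\le2\|W\|_\infty V(W')$. Summation by parts gives $|\Lambda_G(W,W')|\le\|W'\|_\infty V(GW)$, and $V(GW)\le2V(W)+2\|W\|_\infty\le4V(W)$. Hence
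$$|\Lambda_G(W,W')|\le4\min\big\{\|W\|_\infty V(W'),\ \|W'\|_\infty V(W)\big\}.\tag{9}$$
We also note that if $\chi$ is Lipschitz, $\chi(0)=0$ and $0\le\chi'(z)\le\mathbf 1_{\{|z|\ge r\}}$ for some $r>0$, then
$$V(\chi(W))\le\min\{V(W),\ e(W)/r^2\}.\tag{10}$$
To see this, integrate $\chi'(z)\le\min\{1,z^2/r^2\}$ between $W_j$ and $W_{j+1}$.

**Lemma 3.3.** *Let $q,q'>0$. If $W,W'\in\mathcal W$ satisfy $V(W),V(W')\le2$, $e(W)\le4q$ and $e(W')\le4q'$, then*
$$|\Lambda_G(W,W')|\le300\,\Gamma(q,q').$$

*Proof.* Let $r$ and $r'$ range over the integer powers of $2$. Put $\chi_r(z)=\operatorname{sign}(z)\,(\min\{|z|,2r\}-r)_+$. Then $\sum_r\chi_r(z)=z$ and $|\chi_r|\le r$. By (10),
$$V(\chi_r(W))\le rN_r,\qquad\text{where }N_r=\min\{2/r,\ 4q/r^3\}.$$
Define $N'_{r'}$ from $q'$ in the same way. By bilinearity and (9),
$$|\Lambda_G(W,W')|\le4\sum_{r,r'}rr'\min\{N_r,N'_{r'}\}=4\int_0^\infty\Big(\sum_{r:\,N_r>z}r\Big)\Big(\sum_{r':\,N'_{r'}>z}r'\Big)\,dz .$$
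The first inner sum is geometric and is at most $2\min\{2/z,(4q/z)^{1/3}\}$. The second satisfies the same bound with $q'$.

The resulting estimate is symmetric in $q$ and $q'$, so we may assume $q'\le q$. Splitting the integral at $z_0=q^{-1/2}$, we obtain
$$\begin{aligned}|\Lambda_G(W,W')|&\le16\int_0^{z_0}(16qq')^{1/3}z^{-2/3}\,dz+16\int_{z_0}^\infty2(4q')^{1/3}z^{-4/3}\,dz\\&=16\big(3\cdot16^{1/3}+6\cdot4^{1/3}\big)\,q'^{1/3}q^{1/6}.\end{aligned}$$
The constant is less than $300$. □

**Lemma 3.4.** *Suppose that $(\Phi,\rho)$ has an obstruction. Then there are a separable Banach space $E$, a nonempty closed bounded convex set $C\subset E$, and a $\Phi$-monotone, $\rho$-continuous operator $A:C\to E^*$ with $\inf_C\operatorname{Gap}_{C,A}>0$.*

*Proof.* Let $f,g,c$ be as in Definition 1.3, and put $\lambda=(c/300)^2$. For distinct $F,H\in\mathcal F$, set $\delta(F,H)=\lambda q(F,H)$. By Lemma 3.2, this number lies in $(0,1]$.

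**Step 1: the space and the operator.** Every element of $\mathcal W$ is a multiple of a difference of two elements of $\mathcal F$. Define
$$\|U\|=\inf\Big\{\sum_i|t_i|\,f\big(\delta(F^i,H^i)\big):\ U=\sum_it_i(F^i-H^i)\Big\},$$
where the sums are finite and $F^i\neq H^i$ belong to $\mathcal F$. Condition (O2) with $\delta'=1$ gives $f(\delta)\ge c\delta^{1/3}$. By Lemma 3.2, $\|U\|_\infty\le c^{-1}(6/\lambda)^{1/3}\|U\|$. So $\|\cdot\|$ is a norm on $\mathcal W$. By construction,
$$\|F-H\|\le f(\delta(F,H))\le1.\tag{11}$$
The norm of a linear functional $u$ on $\mathcal W$ is the supremum of $|\langle F'-H',u\rangle|/f(\delta(F',H'))$ over distinct $F',H'\in\mathcal F$.

By subtracting a fixed element of $\mathcal F$, we regard $\mathcal F$ as a bounded convex subset of $\mathcal W$. Define
$$\langle U,AF\rangle=-\lambda\sum_jF_j^2(U_{j+1}-U_j)\qquad(U\in\mathcal W,\ F\in\mathcal F).$$
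Summation by parts gives $|\langle U,AF\rangle|\le\lambda\|U\|_\infty$. Hence the functionals $AF$ are uniformly bounded.

**Step 2: $\Phi$-monotonicity.** Fix distinct $F,H\in\mathcal F$, and put $W=F-H$, $G=F+H$ and $\delta=\delta(F,H)$. Then
$$\langle U,AF-AH\rangle=-\lambda\Lambda_G(W,U),\qquad\langle F-H,AF-AH\rangle=\delta .$$
Let $\eta\in(0,1]$, and let $Y\in\mathcal W$ satisfy $V(Y)\le2$ and $e(Y)\le4\eta/\lambda$. We claim that
$$\lambda|\Lambda_G(Y,U)|\le g(\eta)\|U\|\quad\text{and}\quad\lambda|\Lambda_G(U,Y)|\le g(\eta)\|U\|\qquad(U\in\mathcal W).\tag{12}$$
Take $U=F'-H'$ and $\delta'=\delta(F',H')$. The function $\Gamma$ is symmetric and homogeneous of degree $1/2$. So Lemmas 3.2 and 3.3 bound both left sides by
$$300\sqrt\lambda\,\Gamma(\delta',\eta)=c\,\Gamma(\delta',\eta)\le f(\delta')g(\eta).$$
This proves (12).

With $Y=W$ and $\eta=\delta$, we get $\|AF-AH\|\le g(\delta)$. By (11) and (O1), $A$ is $\Phi$-monotone.

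**Step 3: $\rho$-continuity.** Put $s=\|W\|\in(0,1]$. Let $W'=F'-H'$ and $\delta'=\delta(F',H')$. It is enough to prove
$$\lambda|\Lambda_G(W,W')|\le20c^{-2}\rho(s)f(\delta').\tag{13}$$
If $f(\delta')\ge s$, then (12) and (O3) give
$$\lambda|\Lambda_G(W,W')|\le sg(\delta')\le c^{-1}s\rho(f(\delta'))\le c^{-1}\rho(s)f(\delta').$$

Now let $f(\delta')<s$. We first find $t\ge1$ such that $\eta=t^3\delta'$ satisfies
$$\eta\le1,\qquad cs/2\le f(\eta)\le2s.\tag{14}$$
Consider the numbers $8^k\delta'\le1$ with $k\ge0$. By (O3), $f$ at most doubles from one of them to the next. If $f\ge s$ at one of them, let $\eta$ be the first such number. Otherwise let $\eta$ be the last one; then $\eta>1/8$ and $s>f(\eta)\ge c/2\ge cs/2$. In both cases (14) holds.

Put $r=(2t\delta'/\lambda)^{1/2}$ and $U=\operatorname{sign}(W')(|W'|-r)_+$. By (10), $V(U)\le2/t$. Also $e(U)\le e(W')$, since the derivative of $z\mapsto\operatorname{sign}(z)(|z|-r)_+^3$ lies between $0$ and $3z^2$. Hence $Y=tU$ satisfies $V(Y)\le2$ and $e(Y)\le4\eta/\lambda$, and (12) gives
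$$\lambda|\Lambda_G(W,U)|\le sg(\eta)/t .$$
Since $\|W'-U\|_\infty\le r$, inequality (9) and condition (O2) give
$$\lambda|\Lambda_G(W,W'-U)|\le8\lambda r\le\frac{8\sqrt\eta}t\le\frac{8f(\eta)g(\eta)}{ct}.$$
Adding the two bounds and using (14), we obtain
$$\lambda|\Lambda_G(W,W')|\le\frac{10}c\cdot\frac{f(\eta)}t\cdot g(\eta).$$
By (O3), $f(\eta)/t\le f(\delta')$ and $g(\eta)\le c^{-1}\rho(2s)\le2c^{-1}\rho(s)$. This proves (13).

**Step 4: the gap.** Given $F\in\mathcal F$, choose $k$ with $F_k=1$. Let $H_j=0$ for $j\le k$ and $H_j=1$ for $j>k$. Then
$$\langle F-H,AF\rangle=\lambda\Big(1-\sum_jF_j^2(F_{j+1}-F_j)\Big)\ge\lambda\Big(1-\int_0^1z^2\,dz\Big)=\frac{2\lambda}3 .$$
Let $E$ be the completion of $\mathcal W$, let $C$ be the closure of $\mathcal F$, and extend $A$ by uniform continuity. The functions $\Phi$, $\rho$ and $\operatorname{Gap}_{C,A}$ are continuous. So $A$ remains $\Phi$-monotone and $\rho$-continuous on $C$, and its gap is at least $2\lambda/3$. □

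We can now state the algorithm and the main theorem. The algorithm uses neither the norm of $E$ nor the moduli of $A$.

**Algorithm 3.5.** Choose $\varepsilon\in(0,1]$ and $s_1\in C$. At step $k=1,2,\dots$, evaluate $Ax_I$ for all nonempty $I\subset\{1,\dots,k\}$, and proceed as follows.

1. If some $s\in C$ satisfies $\langle x_I-s,Ax_I\rangle>\varepsilon$ for all these $I$, put $s_{k+1}=s$ and go to step $k+1$.
2. Otherwise choose weights $w_I\ge0$ with sum $1$ such that
$$\sum_Iw_I\langle x_I-y,Ax_I\rangle\le\varepsilon\quad\text{for all }y\in C,\tag{15}$$
and stop with the output $z=\sum_Iw_Ix_I$.

The weights in the second case exist. Indeed, the finite-dimensional convex set $\{(\langle x_I-y,Ax_I\rangle-\varepsilon)_I:y\in C\}$ then misses the open positive orthant, and a separating hyperplane provides them. We count only evaluations of $A$. The auxiliary problems, which involve $C$ and finitely many linear inequalities, are assumed to be solved exactly.

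**Theorem 3.6.** *Let $\Phi$ be a modulus of monotonicity and $\rho$ a modulus of continuity. The following statements are equivalent.*

(i) *The pair $(\Phi,\rho)$ has no obstruction.*

(ii) *For every real Banach space $E$, every nonempty closed bounded convex set $C\subset E$, and every $\Phi$-monotone, $\rho$-continuous operator $A:C\to E^*$, we have $\inf_C\operatorname{Gap}_{C,A}=0$.*

(iii) *For all $R\ge1$ and $\varepsilon\in(0,1]$ there is $K=K(\Phi,\rho,R,\varepsilon)$ such that every run of Algorithm 3.5, on every member of $\mathcal K(\Phi,\rho,R)$, stops within $K$ steps.*

*In* (iii), *fewer than $2^K$ values of $A$ are used, and the output satisfies*
$$\operatorname{Gap}_{C,A}(z)\le\sqrt\varepsilon+R^2\rho(R\sqrt\varepsilon).\tag{16}$$

*Proof.* We first prove (16). By (15) and monotonicity, $\langle z-y,Ay\rangle\le\varepsilon$ for every $y\in C$. Given $y\in C$, apply this to $y'=z+\sqrt\varepsilon\,(y-z)$. We get $\langle z-y,Ay'\rangle\le\sqrt\varepsilon$, and so
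$$\langle z-y,Az\rangle\le\sqrt\varepsilon+\langle z-y,Az-Ay'\rangle\le\sqrt\varepsilon+R^2\rho(R\sqrt\varepsilon).$$

(i)⇒(iii). By Lemma 3.1, there are $n$ and $K$ such that every $(n,\varepsilon)$-ladder in every member of $\mathcal K(\Phi,\rho,R)$ has length at most $K$. The points $s_1,\dots,s_k$ generated by the algorithm form such a ladder. Hence $k\le K$.

(iii)⇒(ii). The triple $(E,C,A)$ belongs to $\mathcal K(\Phi,\rho,R)$ for some $R$. Let $\varepsilon\to0$ in (16).

(ii)⇒(i). This is Lemma 3.4. □

## 4 Applications

We shall use two observations. First, (O2) shows that every obstruction satisfies
$$f(\delta)\ge c\delta^{1/3},\qquad g(\delta)\ge c\delta^{1/3},\qquad f(\delta)g(\delta)\ge c\delta^{1/2}.\tag{17}$$
Second, let $\nu,\gamma\in(0,1]$ and put $\theta_\nu=\min\{\frac13,\frac1{2+2\nu}\}$. The functions
$$f(\delta)=\gamma\delta^\theta,\qquad g(\delta)=\gamma\delta^{1/2-\theta},\qquad\tfrac16\le\theta\le\theta_\nu,\tag{18}$$
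satisfy (O2) and (O3) for $\rho(s)=s^\nu$, with $c=\gamma^2$. Here (O2) uses $\frac16\le\theta\le\frac13$, and (O3) uses $\theta\le\frac13$ and $\nu\theta\le\frac12-\theta$.

Call a class of operators *universally solvable* if $\inf_C\operatorname{Gap}_{C,A}=0$ whenever $C$ is a nonempty closed bounded convex subset of a real Banach space $E$ and $A:C\to E^*$ belongs to the class.

### 4.1 Inverse uniformly monotone operators

**Theorem 4.1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, with $\omega(0)=0$ and with $\omega(t)/t$ positive and nondecreasing for $t>0$. The class of operators satisfying*
$$\langle x-y,Ax-Ay\rangle\ge\omega(\|Ax-Ay\|)$$
*is universally solvable if and only if*
$$\limsup_{t\to0^+}\frac{\omega(t)}{t^3}=\infty .$$
*If this condition holds, the number of steps of Algorithm 3.5 is bounded in terms of $\omega$, $\varepsilon$ and a common bound $R$ for $\operatorname{diam}C$ and $\sup_C\|Ax\|$. If it fails, the class contains a Lipschitz counterexample.*

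*Proof.* Put $\Phi(s,t)=\omega(t)$. If $\|Ax\|\le R$ on $C$, then
$$\|Ax-Ay\|\le\sup\{t\in[0,2R]:\omega(t)\le t\|x-y\|\}.$$
The right side is bounded and tends to $0$ with $\|x-y\|$. Hence it is dominated by $\rho(\|x-y\|)$, for a modulus of continuity $\rho$ that depends only on $\omega$ and $R$.

If $(\Phi,\rho)$ has an obstruction, then (O1) and (17) give $\omega(c\delta^{1/3})\le\delta$ for all $\delta\in(0,1]$. Thus $\omega(t)=O(t^3)$ as $t\to0$. The positive assertions now follow from Theorem 3.6.

Conversely, suppose that $\omega(t)=O(t^3)$ as $t\to0$. Take $\nu=1$, $\theta=\frac16$ and a small $\gamma$ in (18). Then (O1) holds, and Lemma 3.4 applies with $\rho(s)=s$. □

### 4.2 Moduli of power type

**Theorem 4.2.** *Let $\Phi(s,t)=\alpha s^at^b$, where $\alpha>0$, $a,b\ge0$ and $a+b>0$. A factor with exponent $0$ is read as $1$.*

(i) *Let $0<\nu\le1$ and $\bar\nu=\max\{\nu,\frac12\}$. The class of $\nu$-Hölder $\Phi$-monotone operators is universally solvable if and only if*
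$$a+2b<6\quad\text{and}\quad a+\bar\nu b<2+2\bar\nu .$$

(ii) *The class of uniformly continuous $\Phi$-monotone operators is universally solvable if and only if $a+2b<6$ and $2a+b<6$.*

*Proof.* Put $\beta(\theta)=a\theta+b(\frac12-\theta)$. The two inequalities in (i) say that $\beta(\frac16)<1$ and $\beta(\theta_\nu)<1$.

Suppose that one of them fails. Take the corresponding $\theta$ and a small $\gamma$ in (18). Then
$$\Phi(f(\delta),g(\delta))=\alpha\gamma^{a+b}\delta^{\beta(\theta)}\le\delta,$$
so $(f,g)$ is an obstruction for $\rho(s)=s^\nu$.

Conversely, let $(f,g)$ be an obstruction for this $\rho$. Below, $c'$ denotes positive constants independent of $\delta$. By (O3) and (17), $f^{1+\nu}\ge cfg\ge c^2\delta^{1/2}$. Together with $f\ge c\delta^{1/3}$, this gives $f\ge c'\delta^{\theta_\nu}$. Therefore
$$f^ag^b=f^{a-b}(fg)^b\ge c'\delta^{\beta(\theta_\nu)}\quad\text{if }a\ge b,$$
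$$f^ag^b=g^{b-a}(fg)^a\ge c'\delta^{\beta(1/6)}\quad\text{if }a\le b .$$
Letting $\delta\to0$ in (O1), we find that $\beta(\theta_\nu)\ge1$ or $\beta(\frac16)\ge1$. Theorem 3.6 now gives (i).

For an arbitrary $\rho$, the same argument with (17) alone shows that an obstruction forces $\beta(\frac13)\ge1$ or $\beta(\frac16)\ge1$. This proves sufficiency in (ii). Necessity follows from (i) with $\nu=\frac12$. □

### 4.3 The multiple-set split variational inequality problem

Let $C$ be a convex subset of a Banach space $E$. For $i=1,\dots,m$, let $(E_i,C_i,A_i)\in\mathcal K(\Phi_i,\rho_i,R)$, and let $T_i:E\to E_i$ be bounded and linear. We look for a point of
$$\Omega=\{x\in C:\ T_ix\in VI(C_i,A_i),\ i=1,\dots,m\}.$$
For bounded sets $C_i$, this includes the problem of Theorem 1.1. It also includes the split variational inequality problem of [18] for inverse strongly monotone operators. Put
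$$D=\{x\in C:T_ix\in C_i\text{ for all }i\},\qquad A=\sum_{i=1}^mT_i^*A_iT_i .$$

**Theorem 4.3.** *Suppose that $D\neq\emptyset$ and that none of the pairs $(\Phi_i,\rho_i)$ has an obstruction. Apply Algorithm 3.5 to $A$ on $D$.*

(i) *The number of steps is bounded in terms of $\varepsilon$, $m$, $R$ and the moduli only. The output satisfies*
$$\operatorname{Gap}_{D,A}(z)\le\eta:=\sqrt\varepsilon+R^2\sum_{i=1}^m\rho_i(R\sqrt\varepsilon).$$

(ii) *If $\Omega\ne\emptyset$, then $\max_i\operatorname{Gap}_{C_i,A_i}(T_iz)\to0$ as $\varepsilon\to0$. The convergence is uniform over all data with the given $m$, $R$ and moduli.*

*Proof.* (i) By Lemma 3.1, for every sufficiently large $n$ the $(n,\varepsilon/m)$-ladders in each of the $m$ classes have bounded length. Fix such an $n$ and a common bound $K_0\ge n$.

Suppose that the algorithm generates $s_1,\dots,s_k$. Colour each set $I\cup\{t\}$, where $|I|=n$ and $t>\max I$, by an index $i$ for which
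$$\langle T_ix_I-T_is_t,A_iT_ix_I\rangle\ge\varepsilon/m .$$
If $K_0+1$ indices had all their $(n+1)$-element subsets of colour $i$, the corresponding points $T_is_j$ would form a ladder that is too long. So Lemma 2.2 bounds $k$. The estimate for the gap is proved as in (16), term by term.

(ii) Let $x^*\in\Omega$, and put $z_i=T_iz$ and $x_i^*=T_ix^*$. Then
$$\langle z_i-x_i^*,A_iz_i\rangle\ge\langle z_i-x_i^*,A_iz_i-A_ix_i^*\rangle\ge\Phi_i\big(\|z_i-x_i^*\|,\|A_iz_i-A_ix_i^*\|\big)\ge0 .$$
The left sides have sum at most $\eta$. Hence each of them is at most $\eta$.

We have $\Phi_i(s,t)>0$ whenever $s,t>0$, since otherwise a pair of small constant functions would be an obstruction. Let $t_0>0$, and choose $s_0>0$ with $R\rho_i(s_0)<t_0$. If $\|A_iz_i-A_ix_i^*\|\ge t_0$, then $\|z_i-x_i^*\|\ge s_0$, and so $\eta\ge\Phi_i(s_0,t_0)$. Thus $\eta<\Phi_i(s_0,t_0)$ implies $\|A_iz_i-A_ix_i^*\|<t_0$. In that case, every $y\in C_i$ satisfies
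$$\langle z_i-y,A_iz_i\rangle\le\eta+\langle x_i^*-y,A_iz_i-A_ix_i^*\rangle+\langle x_i^*-y,A_ix_i^*\rangle\le\eta+Rt_0 .$$
Since $t_0$ is arbitrary and $\eta\to0$ with $\varepsilon$, the assertion follows. □

### 4.4 Monotone inclusions with a subdifferential

Recall that $u\in\partial_\eta\Psi(x)$ means $\Psi(y)\ge\Psi(x)+\langle y-x,u\rangle-\eta$ for all $y$.

**Theorem 4.4.** *Let $E$ be a real Banach space. Let $\Psi:E\to(-\infty,\infty]$ be convex, with a nonempty bounded domain $C$ on which $\Psi$ is bounded. Let $A:C\to E^*$ be $\Phi$-monotone and $\rho$-continuous, where $(\Phi,\rho)$ has no obstruction. Then for every $\eta>0$ there is $x\in C$ with $0\in Ax+\partial_\eta\Psi(x)$.*

*Proof.* Apply Theorem 4.3(i) in $E\times\mathbb R$ to the convex set
$$\{(x,r):x\in C,\ \Psi(x)\le r\le\sup\nolimits_C\Psi\}.$$
Take $T_1(x,r)=x$, $C_1=C$ and $A_1=A$. Take $T_2(x,r)=r$, $C_2=[\inf_C\Psi,\sup_C\Psi]$ and $A_2\equiv1$. The operator $A_2$ is $\Phi_2$-monotone for $\Phi_2(s,t)=t^2$, and this modulus admits no obstruction by (17).

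For small $\varepsilon$, the output $(x,r)$ satisfies $\langle x-y,Ax\rangle+r-\Psi(y)\le\eta$ for all $y\in C$. Since $r\ge\Psi(x)$, we obtain $-Ax\in\partial_\eta\Psi(x)$. □

## 5 An example

The failure at the exponent $3$ already occurs in a classical space.

**Example 5.1.** Let $C$ be the set of probability vectors in $\ell_1$, and define $A:C\to\ell_\infty$ by
$$(Ax)_j=-(x_1+\dots+x_{j-1})^2 .$$
For finitely supported $x,y\in C$, put $F_j=\sum_{i<j}x_i$ and $H_j=\sum_{i<j}y_i$. Then $\langle x-y,Ax-Ay\rangle=q(F,H)$ and
$$\|Ax-Ay\|_\infty\le2\|F-H\|_\infty\le\|x-y\|_1 .$$
By Lemma 3.2 and density, $A$ is $1$-Lipschitz and
$$\langle x-y,Ax-Ay\rangle\ge\frac1{48}\|Ax-Ay\|_\infty^3\qquad(x,y\in C).$$
The computation in Step 4 of Lemma 3.4 shows that $\operatorname{Gap}_{C,A}(x)\ge\frac23$ for every $x\in C$. By Theorem 4.1, no Banach space carries such an example on a bounded convex set if the exponent $3$ is replaced by any $p\in[1,3)$, whatever the positive constant.

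## 6 Conclusions

We have characterized the moduli of monotonicity and continuity that guarantee approximate solutions of variational inequalities on bounded convex sets in every Banach space. Whenever the guarantee holds, a single algorithm realizes it, with a number of evaluations that does not depend on the space. Inverse strong monotonicity satisfies the criterion, while Lipschitz continuity together with plain monotonicity does not.

The bound on the number of evaluations comes from Ramsey's theorem and a compactness argument, and we make no claim that it is optimal. The results concern approximate solutions for single-valued, uniformly continuous operators. They do not cover general maximal monotone terms or the generalized demimetric constraints of [4].
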